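# A Large Cross-Section Identifies Covolatility under Persistent Microstructure Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

When microstructure noise is sufficiently persistent, no amount of intraday data on one asset reveals its integrated volatility. We show that a large cross-section removes this obstruction for the covolatility matrix, with accuracy measured by the root mean square error of its entries. We work in the double factor model of Bollerslev, Meddahi, and Nyawa (2019). Prices are continuous and observed synchronously, the noise is exogenous, the loadings are constant, pervasive and linearly independent, and the total number of factors is known. The noise factors may have arbitrary serial dependence, provided that their variance is bounded and their signature plot diverges polynomially. The idiosyncratic noise is independent across assets, has bounded fourth moments, and obeys a $1/f$ spectral bound, which allows every monotone autocorrelation function, however slowly it decays. With $p$ assets and $n$ returns, the minimax rate is $1/\log\min(n,p)$. For rough noise of index $H\in(0,1/2)$, with sub-Gaussian idiosyncratic terms and noise factors of a common roughness, it is $n^{-H}+p^{-\min\{H/(1-2H),\,1/2\}}$. For $H<1/4$, no procedure that treats the assets pair by pair is uniformly consistent.

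**Keywords:** Realized covolatility matrix; factor model; persistent noise; rough noise; identification; minimax rate.

**JEL Classification:** C13, C14, C38, C58.

## 1 Introduction

This paper asks whether the integrated covolatility matrix of many assets can be estimated without assuming that the microstructure noise forgets its past at any particular speed. With a fixed number of assets the answer is no. We show that in a factor model with a growing number of assets the answer is yes, and we determine the optimal rate.

To fix ideas, let $X_t^*$ be the $p$-dimensional frictionless log-price on the day $[0,1]$, and let $\Sigma=[X^*]_1$ be its integrated covolatility matrix. We observe the $n$ equally spaced returns of $X_t=X_t^*+u_t$. Bollerslev, Meddahi, and Nyawa (2019), henceforth BMN, proposed to give the prices and the noise separate factor structures,

$$
dX_t^*=\mu_t\,dt+b\,dF_t+dE_t,\qquad u_t=c\,g_t+\eta_t. \tag{1}
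$$

For serially independent noise, they report the rate $n^{-1/4}$ for $p^{-1}\|\hat\Sigma-\Sigma\|_F$. This is already the optimal rate for a single asset (Gloter and Jacod (2001)), so it leaves open what the two factor structures can achieve that a small model cannot.

Other high-dimensional work includes the minimax analyses of Tao, Wang, and Zhou (2013) and Kim, Liu, and Wang (2018), and the factor-based estimators of Dai, Lu, and Xiu (2019). Li, Chen, and Linton (2026) estimate both sets of factors in (1) by a double principal component analysis. Serially dependent noise is treated by Aït-Sahalia, Mykland, and Zhang (2011), Jacod, Li, and Zheng (2019), Li, Laeven, and Vellekoop (2020), and Da and Xiu (2021), among others. These four papers restrict the memory of the noise, so that local averaging removes it.

Some such restriction is unavoidable for one asset. Suppose the noise is a fractional Brownian motion with index $H<1/2$, a specification for which Chong, Delerue, and Li (2021) provide empirical support. If $H>1/4$, the optimal rate for integrated volatility is $n^{-(2H-1/2)}$ (Chong, Delerue, and Mies (2022)). If $H<1/4$, volatility is not identified even from a continuous record (Cheridito (2001), van Zanten (2007)).

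We show that the double factor structure restores identification. Our assumptions define classes $\mathcal P_H$, $0\le H<1/2$. All of them require exogenous noise, linearly independent pervasive loadings, and noise factors with a diverging signature plot. The largest class, $\mathcal P_0$, imposes no mixing condition and no rate of decay on autocorrelations. The classes with $H>0$ describe rough noise. We prove that the minimax rate for $p^{-1}\|\hat\Sigma-\Sigma\|_F$ over $\mathcal P_H$ is

$$
\rho_0=\frac1{\log\min(n,p)},\qquad
\rho_H=n^{-H}+p^{-\min\{H/(1-2H),\,1/2\}}\quad(H>0). \tag{2}
$$

There is no restriction on the relative size of $n$ and $p$. To our knowledge, these are the first consistency results for covolatility from one day of prices that cover fractional noise with $H<1/4$, or noise whose autocorrelations decay arbitrarily slowly.

The following calculation explains why such a result is possible. Suppose that the returns $f$ of a single Brownian factor were observed. Let $L$ be the covariance matrix of the increments of unit white noise, and regress the returns of an asset on $f$ with the weight matrix $L^{-1/2}$. The signal $fL^{-1/2}f'$ is of order $\log n$. Given the noise path, the noise term has variance

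$$
n^{-1}\sum_{j=0}^n(u_{j/n}-\bar u)^2,
$$

*whatever that path is*. A regression on the factor therefore needs only a bound on the noise variance. The logarithm comes from the harmonic series, which also underlies the theorem of Steinwart (2024) that Brownian paths lie in no reproducing kernel Hilbert space.

The difficulty is that the factor is latent and is mixed with noise factors whose returns are polynomially larger. A small error in a factor-mimicking portfolio can ruin the regression if it is aligned with a noise factor. We construct portfolios by a power iteration that moves through disjoint groups of assets, and show that the resulting error is small in every fixed direction in time, apart from a term that the regression can tolerate. This replaces splitting the sample over time, which persistent noise rules out.

Several ingredients have precedents. The sine basis is used by Gloter and Jacod (2001) and, in a closely related form, by Kunitomo and Sato (2013). Diversified portfolios serve as factor proxies in Fan and Liao (2022). Power iterations on fresh samples appear in Mitliagkas, Caramanis, and Jain (2013). Separating sources by comparing two second-moment matrices is a standard device of blind source separation (Tong, Liu, Soon, and Huang (1991)).

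Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds and compares the estimator with others. Section 4 concludes. All proofs are in the Appendix.

## 2 Theoretical setup

### 2.1 The model

In (1), $F$ has dimension $K\ge1$, $g$ has dimension $K'\ge1$, and $d=K+K'$ is fixed and known. The loadings $\Lambda=(b,c)$ are nonrandom and unknown. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Fix a constant $C_0\ge1$.

**Assumption 1**

- $F$ and $E$ are continuous martingales whose spot covariance matrices have operator norm at most $C_0$. Moreover, $|\mu_{it}|\le C_0$ and $\Phi:=[F]_1\succeq C_0^{-1}I$.
- The rows of $\Lambda$ have norm at most $C_0$, and $\Lambda'\Lambda/p\succeq C_0^{-1}I$.

Volatilities may be stochastic, with leverage and without any smoothness. The components of $E$ may be correlated, and $b$ and $c$ need not be orthogonal.

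Call $\Delta\in\{1/n,2/n,\dots,1\}$ a sampling interval and put $m=\lfloor1/\Delta\rfloor$. For a process $x$, let $\nabla x$ be the matrix whose $m$ columns are the increments $x_{j\Delta}-x_{(j-1)\Delta}$. The signature plot of $g$ is $RV_\Delta(g)=\nabla g\,\nabla g'$, viewed as a function of $\Delta$. Let $L$ be the $m\times m$ matrix with $2$ on the diagonal and $-1$ next to it. Fix $H\in[0,1/2)$ and $\alpha\in(0,1-2H]$.

**Assumption 2** For every sampling interval $\Delta$:

- (a) The processes $(X^*,\mu,F,E)$, $g$, $\eta_1,\dots,\eta_p$ are independent, with $\mathbb E|g_t|^2\le C_0$, $\mathbb E\eta_{it}=0$ and $\mathbb E\eta_{it}^4\le C_0$.
- (b) $\mathrm{Cov}(\nabla\eta_i)\preceq C_0\Delta^{2H}L^{1/2-H}$.
- (c) With probability at least $1-C_0\Delta^\alpha$, $RV_\Delta(g)\succeq C_0^{-1}\Delta^{-\alpha}I$.
- (d) Only if $H>0$: on the event in (c) we also have $RV_\Delta(g)\preceq C_0\Delta^{-\alpha}I$, and $\mathbb E\exp(\nabla\eta_i\,a)\le\exp(C_0\Delta^{2H}|a|^2)$ for all $a\in\mathbb R^m$.

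Let $\mathcal P_H$ be the class of models that satisfy both assumptions. The laws may depend on $n$ and $p$ and may differ across assets. Stationarity is not required. The data are the $n$ returns of $X$.[^1]

Condition (c) is a weak form of the BMN requirement that noise factors and price factors have different orders of magnitude. When $H=0$, the exponent $\alpha$ may be arbitrarily small, and nothing else is assumed about the dynamics of $g$.

Condition (b) excludes sharp spectral peaks in $\eta$. The reason is that noise such as $a_i\cos(\theta t)+\tilde a_i\sin(\theta t)$, with random coefficients, is a common factor in disguise. The next lemma shows how mild (b) is.

**Lemma 2.1** *Condition (b) holds in each of the following cases.*

- *(i) $H=0$, and $(\eta_{i,j/n})_j$ is a stretch of a covariance stationary sequence whose autocovariance $\varrho$ satisfies $\sum_{k\in\mathbb Z}|\varrho(k)-\varrho(k+1)|\le C_0$.*
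- *(ii) For every $\Delta$, the increments of $\eta_i$ are covariance stationary with spectral density at most $C_0\Delta^{2H}|1-e^{\mathrm iz}|^{1-2H}$.*

*Proof:* See Appendix A.1.

Case (i) covers summable autocovariances. It also covers every monotone autocovariance with $\varrho(0)\le C_0/2$, including long memory and autoregressive roots that tend to one at any speed. Case (ii) covers fractional Brownian motion with index $H$.

### 2.2 Estimation methodology

The estimator has three steps. We find $d$ portfolios that span both sets of factors, hedge out the noise factors, and regress the returns on the hedged portfolios. Throughout, $r=\nabla X$ is the $p\times m$ matrix of returns at an interval $\Delta$ chosen below.

#### 2.2.1 Filters

We use a fast filter $A_1$ and a slow filter $A_2$, each with $m$ rows, and put $W_k=A_kA_k'$. The eigenvalues and eigenvectors of $L$ are

$$
\lambda_j=4\sin^2\frac{\pi j}{2(m+1)},\qquad
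\psi_j=\sqrt{\tfrac2{m+1}}\Big(\sin\frac{\pi jh}{m+1}\Big)_{h=1}^m .
$$

*The case $H=0$.* Let $\Delta$ be the smallest sampling interval with $\Delta\ge p^{-1/8}$. For $B>1$, let $\ell_B=\sum_{\sqrt B<j\le B}1/j$, and let $A(B)$ have the columns

$$
\sqrt{\frac{m+1}{j\,\ell_B}}\;\psi_j,\qquad \sqrt B<j\le B. \tag{3}
$$

Each octave of frequencies thus receives about the same weight. Put $J=m^{\alpha/8}$, $A_1=A(m)$, $A_2=A(J)$ and $q=1+\lceil\log m\rceil$.

*The case $H>0$.* Let $\Delta$ be the smallest sampling interval with $\Delta\ge(\kappa p)^{-1/(1-2H)}$, where $\kappa>0$ is a sufficiently small constant depending on $(H,C_0)$. Fix an integer $k_0$ with $k_0^\alpha\ge4C_0^2$. Let $A_1=I_m$, and let $A_2$ sum the returns over consecutive blocks of length $k_0$, dropping an incomplete final block. Put $q=1+\lceil1/(4H)\rceil$.

#### 2.2.2 Estimation of the factor space

Assign each asset, independently and uniformly at random, to one of the cells $(s,l)$, where $s\in\{1,2,3\}$ and $l\in\{0,\dots,q\}$. The cells with a given $s$ form panel $s$. Let $p_0=p/(3q+3)$. A subscript in parentheses selects the rows that belong to a cell or a panel.

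Within panel $s$, put $Y_l=p_0^{-1/2}r_{(s,l)}A_1$. Let $U$ contain the $d$ leading left singular vectors of $Y_0$. Let $V_s$ be any basis of the column space of

$$
(Y_qY_{q-1}')\cdots(Y_2Y_1')(Y_1Y_0')\,U. \tag{4}
$$

The columns of $V_s$ are portfolios of the assets in cell $(s,q)$. Their returns are $x_s=p_0^{-1/2}V_s'r_{(s,q)}$.

#### 2.2.3 Estimation of the price factors

Let $t$ be the panel that follows $s$ cyclically. Let $\Theta_s$ be a real basis of the invariant subspace of

$$
(x_tW_1x_s')^{-1}(x_tW_2x_s') \tag{5}
$$

that belongs to the eigenvalues of modulus greater than $1/2$. A price factor has the same variation under both filters, and so gives an eigenvalue near one. A noise factor has much less variation under the slow filter. The estimated factor returns are $\hat f_s=\Theta_s'x_s$.

#### 2.2.4 Assembling the estimator

Write $\langle x,y\rangle=xW_2y'$. For assets $i$ and $j$, choose two different panels $s$ and $t$ such that $i$ is not in $s$ and $j$ is not in $t$, by a rule that depends only on the panels of $i$ and $j$. Put

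$$
\tilde\Sigma_{ij}=\langle r_i,\hat f_s\rangle\,\langle\hat f_t,\hat f_s\rangle^{-1}\,\langle\hat f_t,r_j\rangle. \tag{6}
$$

This expression does not depend on the choice of the bases. The estimator $\hat\Sigma$ is the positive semi-definite matrix closest to $\tilde\Sigma$ in Frobenius norm. If any step is undefined, we set $\hat\Sigma=0$. For $H=0$, the construction uses only $d$ and $\alpha$.

## 3 Optimal rates and comparison of estimators

### 3.1 Convergence rates

We first give the rates for the components of (6). Recall $\rho_H$ from (2).

**Lemma 3.1** *Along any sequence of models in $\mathcal P_H$ with $\min(n,p)\to\infty$, each $\hat f_s$ has exactly $K$ rows with probability tending to one. For suitable bases, and all panels $t\ne s$ and $o\neq s$,*

- $\|\langle\hat f_t,\hat f_s\rangle-\Phi\|=O_P(\rho_H)$,
- $p^{-1/2}\|\langle r_{(o)},\hat f_s\rangle-b_{(o)}\Phi\|_F=O_P(\rho_H)$.

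*Proof:* See Appendices A.2–A.4.

**Theorem 3.1** *For every $H\in[0,1/2)$,*

$$
\lim_{M\to\infty}\ \limsup_{\min(n,p)\to\infty}\ \sup_{\mathcal P_H}\ P\big(p^{-1}\|\hat\Sigma-\Sigma\|_F>M\rho_H\big)=0 .
$$

*Proof:* See Appendix A.4.

The same rate holds for the variances $w'\Sigma w$, simultaneously for all portfolios with $|w|^2\le C/p$. Minimizing $w'\hat\Sigma w$ over any set of such portfolios therefore gives an excess variance of $O_P(\rho_H)$.

The next theorem shows that the rate cannot be improved.

**Theorem 3.2** *Let $C_0$ be sufficiently large, given $(H,\alpha,d)$. There is $\delta_0>0$ such that, for all $n\ge3$ and $p\ge\max(3,d)$, every estimator $\check\Sigma$ satisfies*

$$
\sup_{\mathcal P_H}P\big(p^{-1}\|\check\Sigma-\Sigma\|_F\ge\delta_0\rho_H\big)\ge\tfrac18 .
$$

*If $H<1/4$, this already holds in a Gaussian submodel with constant volatilities in which $c$, the idiosyncratic volatilities and the law of the noise are known.*

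*Proof:* See Appendix A.5.

Uniformly consistent estimation over $\mathcal P_H$ is thus possible if and only if both $n$ and $p$ diverge. For $H>0$ and $p\ge n$, the rate is $n^{-H}$. At $H=0.3$, for example, this is $n^{-0.3}$, against $n^{-0.1}$ for a single asset.[^2]

### 3.2 Other estimators and the role of the assumptions

Call an estimator *pairwise* if its $(i,j)$ entry depends only on the returns of assets $i$ and $j$. On synchronous data and with bandwidths that are fixed or chosen pair by pair, this includes three standard estimators:

- the multivariate realized kernel of Barndorff-Nielsen, Hansen, Lunde, and Shephard (2011);
- the modulated realized covariance of Christensen, Kinnebrock, and Podolskij (2010);
- the unregularized composite kernel of Lunde, Shephard, and Sheppard (2016).

**Proposition 3.1** *Let $C_0$ be sufficiently large, let $\min(n,p)\to\infty$, and use the loss $p^{-1}\|\cdot\|_F$.*

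- *(i) If $H<1/4$, no pairwise estimator is uniformly consistent over $\mathcal P_H$.*
- *(ii) Let $H=0$, and replace the condition $\Lambda'\Lambda/p\succeq C_0^{-1}I$ by $c=b$ and $b'b/p\succeq C_0^{-1}I$. Then no estimator is uniformly consistent, even if $b$ is known.*

*Proof:* See Appendix A.5.

Part (ii) shows that the separation of the two factor structures is what makes consistency possible.

**Remark:** Neither exogeneity nor the divergence of the signature plot can be dropped. Take $K=K'$. Without exogeneity, the identity $bF+cg=(b+c)F+c(g-F)$ gives two models with the same data and different $\Sigma$. Without condition (c), $F$ and $g$ may be independent Brownian motions, and $b$ and $c$ can be exchanged.

**Remark:** The rates in (2) are worst-case rates. If the noise is known to be white, procedures designed for it have much better guarantees than $\rho_0$. Also, $\eta_i$ may be a Brownian motion, so idiosyncratic variances are not identified in $\mathcal P_H$. They contribute only $O(p^{-1/2})$ to the loss, but we make no claim about individual variances or about $\Sigma^{-1}$.

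## 4 Conclusion

Separate factor structures for prices and noise identify covolatility in situations where no fixed set of assets can. Under exogeneity, a rank condition on the loadings and a diverging signature plot for the noise factors, the usual restrictions on the memory of the noise can be replaced by moment bounds and a $1/f$ bound on the idiosyncratic spectrum. The optimal rate is then $1/\log\min(n,p)$, and it becomes polynomial for rough noise of positive index.

The analysis is asymptotic, and we have not studied finite-sample performance. Asynchronous observation, jumps and adaptation to an unknown $H$ remain open.

## Appendix

### A.1 Proof of Lemma 2.1

A spectral density $\phi$ is normalized so that the covariance matrix is the Toeplitz matrix $T(\phi)$ with entries $(2\pi)^{-1}\int_{-\pi}^\pi e^{\mathrm i(j-h)z}\phi(z)\,dz$. The map $T$ preserves order. With $\varsigma(z)=|1-e^{\mathrm iz}|^2$, we have $L=T(\varsigma)$.

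The matrix $T(\phi)$ is a compression of multiplication by $\phi$. The compression of the inverse of a positive operator dominates the inverse of its compression. Hence, for $y>0$,

$$
T\Big(\frac{\varsigma}{\varsigma+y}\Big)=I-y\,T\Big(\frac1{\varsigma+y}\Big)\preceq L(L+y)^{-1}.
$$

Integrating against $y^{-1/2-H}dy$ gives $T(\varsigma^{1/2-H})\preceq L^{1/2-H}$, an instance of the inequality of Davis (1957). This proves (ii).

In case (i), put $w_k=\varrho(kn\Delta)-\varrho((k+1)n\Delta)$, so that $\sum_k|w_k|\le C_0$. The increments have autocovariance $w_k-w_{k-1}$. Their spectral density is $(1-e^{\mathrm iz})\sum_kw_ke^{\mathrm ikz}$, which is at most $C_0|1-e^{\mathrm iz}|$. Now apply (ii). ∎

### A.2 Preliminary estimates

Fix a sequence of models in $\mathcal P_H$ with $\min(n,p)\to\infty$. Since the sequence is arbitrary, the resulting bounds are uniform. Statements hold for large $\min(n,p)$, and $O_P$ refers to the operator norm. Define

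| | $\epsilon$ | $\omega$ | $\nu$ |
|---|---|---|---|
| $H=0$ | $(\log m)^{-1/2}$ | $m^{-1/2}$ | $m$ |
| $H>0$ | $\Delta^H$ | $\Delta$ | $\Delta^H$ |

and put $\tau=\epsilon+p^{-1/2}$. For $H>0$ we have $\tau\le C\rho_H$. For $H=0$ we have $1/\log m\le C\rho_0$ and $J^{-1/4}\le\epsilon$. Throughout, $k\in\{1,2\}$.

**The filters.** Let $\mathsf D$ be the $m\times(m+1)$ difference matrix. Then $L=\mathsf D\mathsf D'$, and $\mathsf D'L^{-1}\mathsf D$ is an orthogonal projection. So every scalar path $x$ satisfies

$$
\nabla x\,L^{-1}\nabla x'\le\sum_{j=0}^mx_{j\Delta}^2. \tag{A.1}
$$

For $H=0$, the matrix $W_k$ commutes with $L$. Since $\sqrt{\lambda_j}\le\pi j/(m+1)$, we have $W_k\preceq C(\log m)^{-1}L^{-1/2}$. Together with (A.1), this gives

$$
\Delta\,|W_k\nabla x'|^2\le\frac{C}{\log^2m}\,\Delta\sum_{j=0}^mx_{j\Delta}^2\qquad(H=0). \tag{A.2}
$$

The definitions of the filters also give

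$$
\Delta\|A_1\|^2\le C\omega,\qquad
\Delta\|A_2\|^2\le\begin{cases}CJ^{-1/2},&H=0,\\ C\Delta,&H>0.\end{cases} \tag{A.3}
$$

In both cases,

$$
\|A_k'\mathrm{Cov}(\nabla\eta_i)A_k\|\le C\epsilon^2,\qquad
\mathbb E(\nabla\eta_iA_ka)^4\le C\nu^4|a|^4,\qquad
\frac{\epsilon^2+\nu^4}{p_0}\le C\omega. \tag{A.4}
$$

The first bound follows from Assumption 2(b). The second follows from 2(d) if $H>0$. If $H=0$, it follows from Minkowski's inequality and $\|A_k\|^2\le Cm$. The third uses $\Delta^{2H-1}\le\kappa p$ if $H>0$, and $m^8\le p$ if $H=0$.

**The prices.** Let $f=\nabla F$ and $e=\nabla X^*-bf$. If $a\in\mathbb R^m$ is nonrandom, the Itô isometry and the bound on the drift give

$$
\mathbb E|fa|^2+\max_i\mathbb E(e_ia)^2\le C\Delta|a|^2. \tag{A.5}
$$

By independence, (A.5) also holds conditionally when $a$ is a function of the noise.

The off-diagonal terms of $fW_kf'$ form sums of martingale differences. So do the diagonal terms, once they are centered at the increments of $[F]$. Therefore

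$$
\mathbb E\|fW_kf'-\Phi\|\le C\Delta\Big(\|W_k\|_F+\sum_h|(W_k)_{hh}-1|+1\Big).
$$

For $H>0$ the right side is $O(\sqrt\Delta)$. For the filter $A(B)$, put $w_j=1/(j\ell_B)$ for $\sqrt B<j\le B$. Then $\|W_k\|_F=(m+1)|w|$ and $(W_k)_{hh}-1=-\sum_jw_j\cos(2\pi jh/(m+1))$. By Parseval's identity, the right side is $O(|w|+\Delta)=O(B^{-1/4})$. Thus

$$
fW_kf'-\Phi=\begin{cases}O_P(J^{-1/4}),&H=0,\\ O_P(\sqrt\Delta),&H>0.\end{cases} \tag{A.6}
$$

**Conditioning on the cells.** Put $\Lambda_{sl}=p_0^{-1/2}\Lambda_{(s,l)}$. The matrix $\Lambda_{sl}'\Lambda_{sl}$ has mean $\Lambda'\Lambda/p$, and its entries have variance $O(1/p_0)$. Apply Chebyshev's inequality and a union bound. With probability $1-O(q^2/p)$, every cell has at most $2p_0$ assets, and the singular values of every $\Lambda_{sl}$ lie in $[1/C_1,C_1]$, where $C_1$ depends only on $C_0$. We condition on such an assignment.

**Conditioning on $g$.** Put $G_k=\nabla g\,W_k\nabla g'$ and $\gamma^2=\lambda_{\min}(G_1)$.

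For $H>0$, we condition on a path for which the bounds in Assumption 2(c) and 2(d) hold at both $\Delta$ and $k_0\Delta$. Since $G_1=RV_\Delta(g)$ and $G_2=RV_{k_0\Delta}(g)$,

$$
G_2\preceq G_1/4,\qquad \|G_1\|\le C\gamma^2,\qquad \gamma\to\infty,\qquad \gamma\sqrt\Delta\le C\epsilon. \tag{A.7}
$$

For $H=0$, we condition on a path that satisfies 2(c) at $\Delta$ and has $\Delta\sum_j|g_{j\Delta}|^2\le M$. Such paths have probability at least $1-C/M-o(1)$. Since $M$ is arbitrary, constants may depend on it. By (A.1), $\sum_{j\le\sqrt m}|\nabla g\,\psi_j|^2\le CM$. All higher frequencies have weight at least $1/\ell_m$ in $W_1$, so $\gamma^2\ge(C_0^{-1}m^\alpha-CM)/\ell_m$. Similarly, $\operatorname{tr}G_2\le C(J/m)\operatorname{tr}(\nabla g\,L^{-1}\nabla g')$. Using also (A.2), we obtain

$$
\gamma\ge J^2,\qquad \|G_2\|\le CJ,\qquad G_2\preceq G_1/4,\qquad \sqrt\Delta\,\|W_2\nabla g'\|\le C/\log m. \tag{A.8}
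$$

From now on, $g$ and the cells are nonrandom. Define

$$
Z=\begin{pmatrix}f\\ \nabla g\end{pmatrix},\qquad
D=\begin{pmatrix}I_K&0\\0&G_1^{1/2}\end{pmatrix},\qquad
\bar Z_k=D^{-1}ZA_k .
$$

Note that $D\succeq I$ and $\|G_1^{-1/2}\nabla g\,A_k\|\le1$. By (A.3), (A.5) and (A.6),

$$
\bar Z_k\bar Z_k'=\operatorname{diag}\big(\Phi,\;G_1^{-1/2}G_kG_1^{-1/2}\big)+O_P(\tau). \tag{A.9}
$$

Finally, put $\bar e_{sl}=p_0^{-1/2}e_{(s,l)}$, $\bar\eta_{sl}=p_0^{-1/2}\nabla\eta_{(s,l)}$ and $N_{sl}=\bar e_{sl}+\bar\eta_{sl}$. Then $p_0^{-1/2}r_{(s,l)}=\Lambda_{sl}Z+N_{sl}$.

**Lemma A.1** *Enlarge $C_1$ if necessary, still as a function of $C_0$ only. For any $\kappa_0>0$, and for $\kappa$ small enough when $H>0$, the following event $\Omega$ has probability tending to one. The singular values of $\bar Z_1$ lie in $[1/C_1,C_1]$, and in every cell*

$$
\|\bar e_{sl}\|\le C(\sqrt\Delta+p_0^{-1/2}),\qquad \|N_{sl}A_1\|\le\kappa_0,\qquad \|N_{sl}A_2\|\le C .
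$$

*Proof:* The claim about $\bar Z_1$ follows from (A.9).

We use the standard net bound (Vershynin (2018), Section 4.4). Suppose that $\Xi$ is a $p_1\times m$ random matrix and that $v'\Xi a$ is sub-Gaussian with variance proxy $\sigma^2$ for all unit vectors $v$ and $a$. Then $\|\Xi\|\le C\sigma(\sqrt{p_1}+\sqrt m)$ with probability at least $1-2e^{-m}$.

For $\Xi=\nabla E_{(s,l)}$, the variable $v'\Xi a$ is the terminal value of a continuous martingale with quadratic variation at most $C_0\Delta$. The drift part of $\bar e_{sl}$ has Frobenius norm $O(\sqrt\Delta)$. This bounds $\|\bar e_{sl}\|$. For $H=0$ we have $p_0\ge m$, and (A.3) gives $\|\bar e_{sl}A_k\|\le CJ^{-1/4}$. In both cases, $\|\bar e_{sl}A_k\|\le C\tau\to0$.

For $H>0$, Assumption 2(d) and independence across assets give

$$
\|\bar\eta_{sl}\|\le C\Delta^H\big(1+\sqrt{m/p_0}\big)\le o(1)+C\sqrt{\kappa(q+1)},
$$

where $C$ depends only on $C_0$. This is at most $\kappa_0/2$ for small $\kappa$, and $\|A_2\|\le\sqrt{k_0}$.

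For $H=0$, (A.4) shows that $A_k'\bar\eta_{sl}'\bar\eta_{sl}A_k$ has a mean of norm $O(\epsilon^2)$. Its expected squared Frobenius distance from that mean is at most $Cm^6/p_0$. A union bound over the cells applies because $q^2m^6/p\to0$. ∎

We record one consequence. Let $y$ be a random matrix with a bounded number of rows and $\|y\|=O_P(1)$. If $y$ is independent of the idiosyncratic noise in cell $(s,l)$, then

$$
N_{sl}A_k\,y'=O_P(\tau). \tag{A.10}
$$

Indeed, $\|\bar e_{sl}A_k\|\le C\tau$ on $\Omega$, and the term with $\bar\eta_{sl}$ is bounded by (A.4) after conditioning on $y$. The same argument applies to $p^{-1/2}(e+\nabla\eta)_{(s)}$, which refers to a whole panel.

### A.3 The portfolios

For a random matrix $x$ with $d$ or fewer columns, define the seminorm

$$
[x]=\sup_{|a|=1}\big(\mathbb E\,|x'a|^2\,1_\Omega\big)^{1/2},
$$

where the supremum is over nonrandom $a$. It can be much smaller than $\|x\|$, and $[xB]\le C[x]$ whenever $\|B\|\le C$ on $\Omega$.

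**Lemma A.2** *Let $\kappa_0$ be small enough, depending only on $C_1$. On $\Omega$, the column space of (4) has a basis $V_s$ with $\Lambda_{sq}'V_s=I_d$ and $\|V_s\|\le2C_1$. This basis depends on $\eta$ only through panel $s$, and*

$$
[A_k'\bar\eta_{sq}'V_s]\le C\big(\sqrt\omega+\epsilon^2/\gamma\big).
$$

*Proof:* We drop the index $s$, and write $V_l$ for the normalized basis after $l$ iterations. Objects are set to zero where they are undefined. Recall that $Y_l=\Lambda_lZA_1+N_lA_1$.

*Step 1: the iteration is well conditioned on $\Omega$.* The $d$th singular value of $Y_0$ is at least $C_1^{-2}-\kappa_0$. So the component of $U$ orthogonal to the columns of $\Lambda_0$ has norm at most $\kappa_0/(C_1^{-2}-\kappa_0)\le1/2$. Hence $V_0=U(\Lambda_0'U)^{-1}$ satisfies $\|V_0\|\le2C_1$.

Suppose that $\Lambda_l'V_l=I$ and $\|V_l\|\le2C_1$. Put $R_l=A_1'N_l'V_l$, so that

$$
\|R_l\|\le2C_1\kappa_0,\qquad Y_l'V_l=(\bar Z_1'+R_lD^{-1})D .
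$$

The matrix $Q_l=\bar Z_1(\bar Z_1'+R_lD^{-1})$ has smallest singular value at least $C_1^{-2}/2$. Define

$$
\zeta_{l+1}=(\bar Z_1'+R_lD^{-1})\,Q_l^{-1}D^{-1}. \tag{A.11}
$$

This matrix has the same column space as $Y_l'V_l$. It satisfies $ZA_1\zeta_{l+1}=I$ and $\|\zeta_{l+1}\|\le4C_1^3$. Consequently $Y_{l+1}\zeta_{l+1}=\Lambda_{l+1}+N_{l+1}A_1\zeta_{l+1}$, and we take

$$
V_{l+1}=(\Lambda_{l+1}+N_{l+1}A_1\zeta_{l+1})B_{l+1},\qquad
B_{l+1}=\big(\Lambda_{l+1}'Y_{l+1}\zeta_{l+1}\big)^{-1}. \tag{A.12}
$$

As $\kappa_0\to0$, this tends uniformly to $\Lambda_{l+1}(\Lambda_{l+1}'\Lambda_{l+1})^{-1}$, whose norm is at most $C_1$. So for small $\kappa_0$ we have $\|B_{l+1}\|\le2C_1^2$ and $\|V_{l+1}\|\le2C_1$, which closes the induction.

*Step 2: the noise in the portfolios.* Let $l\ge1$ and $|a|=1$. Put $v=\bar\eta_lA_ka$ and $\Gamma=\mathbb E(A_1'\bar\eta_l'\bar\eta_lA_k)$. By (A.4), $\|\Gamma\|\le C\epsilon^2$ and $\mathbb E|v|^2\le C\epsilon^2$. By (A.12),

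$$
V_l'v=B_l'\Big\{\Lambda_l'v+\zeta_l'A_1'\bar e_l'v+\zeta_l'(A_1'\bar\eta_l'\bar\eta_lA_k-\Gamma)a+\zeta_l'\Gamma a\Big\}.
$$

We bound the four terms in braces in $L^2$ on $\Omega$.

- The first is a sum of independent centered terms, and is at most $C\epsilon/\sqrt{p_0}$.
- The second is at most $C\epsilon\|A_1\|(\sqrt\Delta+p_0^{-1/2})$.
- For the third, $\zeta_l$ depends on $\eta$ only through the cells $0,\dots,l-1$. Replace $1_\Omega$ by $1\{\|\zeta_l\|\le4C_1^3\}$ and condition on $\zeta_l$. The term is then a sum of independent centered terms, and is at most $C\nu^2/\sqrt{p_0}$.
- The fourth is at most $C\epsilon^2[\zeta_l]$, because $\Gamma a$ is nonrandom.

By (A.3) and (A.4), the first three bounds are $O(\sqrt\omega)$; for $H=0$ we again use $p_0\ge m$. Therefore

$$
[A_k'\bar\eta_l'V_l]\le C\sqrt\omega+C\epsilon^2[\zeta_l]. \tag{A.13}
$$

Also, (A.5) and $\|V_l\|\le 2C_1$ give $[A_1'\bar e_l'V_l]\le C\sqrt\omega$ and $[A_1'f']\le C\sqrt\omega$. In particular, $[R_l]\le C\sqrt\omega+C\epsilon^2[\zeta_l]$.

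*Step 3: contraction.* Let $\Pi$ be the orthogonal projection onto the row space of $\nabla g\,A_1$. It is nonrandom. Since $\nabla g\,A_1\zeta_{l+1}=(0,I_{K'})$, we have $\|\Pi\zeta_{l+1}\|=1/\gamma$. Since $(I-\Pi)\bar Z_1'=(I-\Pi)(A_1'f',0)$, equation (A.11) gives

$$
[(I-\Pi)\zeta_{l+1}]\le C\big([A_1'f']+[R_l]\big).
$$

Hence, with a constant that does not depend on $l$,

$$
[\zeta_{l+1}]\le C(\sqrt\omega+1/\gamma)+C\epsilon^2[\zeta_l],\qquad [\zeta_1]\le4C_1^3 .
$$

Eventually $C\epsilon^2\le e^{-1}$. The choice of $q$ gives $(C\epsilon^2)^{q-1}=O(\sqrt\omega)$ in both cases. So $[\zeta_q]\le C(\sqrt\omega+1/\gamma)$, and (A.13) with $l=q$ completes the proof. ∎

### A.4 Proofs of Lemma 3.1 and Theorem 3.1

Use the basis $V_s$ of Lemma A.2. Then $x_s=Z+P_s$, where $P_s=V_s'N_{sq}$. Let $P_s^f$ denote the first $K$ rows of $P_s$, and $P_s^g$ the remaining rows. Put

$$
\bar x_{sk}=D^{-1}x_sA_k=\bar Z_k+D^{-1}P_sA_k .
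$$

This matrix has norm $O_P(1)$ and depends on $\eta$ only through panel $s$. For $t\ne s$, (A.10) gives $P_sA_k\bar Z_k'=O_P(\tau)$ and $P_tA_k\bar x_{sk}'=O_P(\tau)$. Together with (A.9), this yields

$$
\bar Z_k\bar x_{sk}',\quad \bar x_{tk}\bar x_{sk}'\;=\;\operatorname{diag}\big(\Phi,\;G_1^{-1/2}G_kG_1^{-1/2}\big)+O_P(\tau). \tag{A.14}
$$

**The hedge.** Put $S_k=\bar x_{tk}\bar x_{sk}'$ and $\mathsf M=S_1^{-1}S_2$. The matrix in (5) equals $D^{-1}\mathsf MD$. By (A.14),

$$
\mathsf M=\operatorname{diag}\big(I_K,\;G_1^{-1/2}G_2G_1^{-1/2}\big)+o_P(1),
$$

and the eigenvalues of the lower block lie in $[0,1/4]$. The resolvent of this symmetric block-diagonal matrix is bounded by $4$ on the circle of radius $1/2$. So the spectral projection of $\mathsf M$ for the exterior of that circle converges to $\operatorname{diag}(I_K,0)$.

With probability tending to one, the selected subspace therefore has dimension $K$, and we may take

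$$
\Theta_s=D^{-1}\begin{pmatrix}I_K\\ \theta_s\end{pmatrix},\qquad \theta_s=o_P(1).
$$

Invariance means that $\mathsf M_{21}+\mathsf M_{22}\theta_s=\theta_s(\mathsf M_{11}+\mathsf M_{12}\theta_s)$. This implies $\|\theta_s\|\le2\|\mathsf M_{21}\|$ with probability tending to one. The $(2,1)$ block of the equation $S_1\mathsf M=S_2$ then gives

$$
\|\theta_s\|\le C\big(\|(S_1)_{21}\|+\|(S_2)_{21}\|\big). \tag{A.15}
$$

With this basis,

$$
\hat f_s=f+\Theta_s'P_s+\theta_s'G_1^{-1/2}\nabla g,\qquad \hat f_sA_2=(I_K,\theta_s')\,\bar x_{s2}. \tag{A.16}
$$

Since $r=bf+c\nabla g+e+\nabla\eta$, Lemma 3.1 follows from three estimates, for $t\ne s$ and $o\ne s$:

- (I) $\langle f,\hat f_s\rangle$ and $\langle\hat f_t,\hat f_s\rangle$ both equal $\Phi+O_P(\rho_H)$.
- (II) $\langle\nabla g,\hat f_s\rangle=O_P(\rho_H)$.
- (III) $p^{-1/2}\langle(e+\nabla\eta)_{(o)},\hat f_s\rangle=O_P(\rho_H)$.

**The case $H>0$.** The rows of $\nabla g\,A_k$ are nonrandom and have norm at most $C\gamma$. By (A.5), Lemma A.2 and (A.7),

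$$
\|\nabla g\,W_kf'\|+\|\nabla g\,W_kP_s'\|=O_P\big(\gamma\sqrt\Delta+\epsilon^2\big)=O_P(\epsilon). \tag{A.17}
$$

Next,

$$
(S_k)_{21}=G_1^{-1/2}\Big\{\nabla g\,W_k(f+P_s^f)'+P_t^gW_k(f+P_s^f)'\Big\}.
$$

The first term in braces is $O_P(\epsilon)$ by (A.17), and the second is $O_P(\tau)$ by (A.10). So (A.15) gives $\theta_s=O_P(\tau/\gamma)$.

Now (I) follows from (A.14) and (A.16). For (II), write

$$
\langle\nabla g,\hat f_s\rangle=\nabla g\,W_2f'+\nabla g\,W_2P_s'\Theta_s+G_2G_1^{-1/2}\theta_s,
$$

and use (A.17) together with $\|G_2G_1^{-1/2}\|\le C\gamma$. For (III), apply the panel version of (A.10) with $y=\bar x_{s2}$, and then multiply by the bounded matrix $(I_K,\theta_s')'$.

**The case $H=0$.** By Lemma A.2 and (A.8), $[A_2'\bar\eta_{sq}'V_s]\le CJ^{-2}$. Since $A_2$ has at most $J$ columns, $V_s'\bar\eta_{sq}A_2=O_P(J^{-3/2})$. Also $\|G_1^{-1/2}\nabla g\,A_2\|\le CJ^{-3/2}$ by (A.8). So (A.16) gives

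$$
(\hat f_s-f)A_2=\Theta_s'V_s'\bar e_{sq}A_2+O_P(J^{-3/2})=O_P(J^{-1/4}). \tag{A.18}
$$

Together with (A.6), this proves (I).

Since $\|\nabla g\,A_2\|\le C\sqrt J$, the first equality in (A.18) gives

$$
\langle\nabla g,\hat f_s\rangle=\nabla g\,W_2f'+\nabla g\,W_2\bar e_{sq}'V_s\Theta_s+O_P(1/J).
$$

By (A.5) and the last bound in (A.8), both $fW_2\nabla g'$ and $\bar e_{sq}W_2\nabla g'$ are $O_P(1/\log m)$. This proves (II).

For (III), Lemma A.1 shows that $p^{-1/2}(e+\nabla\eta)_{(o)}A_2$ has bounded norm on $\Omega$. By (A.18), we may replace $\hat f_s$ with $f$ at a cost of $O_P(J^{-1/4})$. The term that involves $e$ is also $O_P(J^{-1/4})$. For the remaining term, condition on $\eta_i$ and apply (A.5) and then (A.2):

$$
\mathbb E\,|fW_2\nabla\eta_i'|^2\le C\Delta\,\mathbb E\,|W_2\nabla\eta_i'|^2\le C/\log^2m .
$$

Averaging over $i$ proves (III), and with it Lemma 3.1. ∎

**Proof of Theorem 3.1.** The matrix $\tilde\Sigma$ consists of nine blocks, one for each pair of panels. Apply Lemma 3.1 to each block, using $\Phi\succeq C_0^{-1}I$ and $\|b\|_F\le C_0\sqrt p$. This gives

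$$
p^{-1}\|\tilde\Sigma-b\Phi b'\|_F=O_P(\rho_H).
$$

Further, $\Sigma-b\Phi b'=b[F,E]_1+[E,F]_1b'+[E]_1$. The matrices $[F,E]_1$ and $[E]_1$ have operator norm at most $C_0$, the first by the Kunita–Watanabe inequality. Hence $p^{-1}\|\Sigma-b\Phi b'\|_F\le Cp^{-1/2}\le C\rho_H$. Projection onto the positive semi-definite cone cannot increase the Frobenius distance to $\Sigma$. ∎

### A.5 Proofs of Theorem 3.2 and Proposition 3.1

**A family of noise processes.** For $0<h<1/2$, let $\xi^h$ be the centered stationary Gaussian process with autocovariance

$$
\varrho(t)=\int_1^\infty e^{-\theta|t|}\,2h\,\theta^{-1-2h}\,d\theta .
$$

Its variance is one and its autocovariance is monotone. By Lemma 2.1, it is an admissible $\eta_i$ for $H=0$, uniformly in $h$.

The $\Delta$-increments of the component with rate $\theta$ have spectral density

$$
\frac{\varsigma(z)\,(1-e^{-2\theta\Delta})}{(1-e^{-\theta\Delta})^2+e^{-\theta\Delta}\varsigma(z)}\asymp\frac{z^2y}{y^2+z^2},\qquad y=\min(\theta\Delta,1).
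$$

Let $\phi$ be the spectral density of the increments of $\xi^h$. Integrating over all $\theta$ gives an upper bound for $\phi$, and integrating over $\theta\Delta\in[|z|,2|z|]$ gives a lower bound:

$$
\phi(z)\le C_h\Delta^{2h}|z|^{1-2h}\quad(|z|\le\pi),\qquad
\phi(z)\ge C^{-1}h\,\Delta^{2h}|z|^{1-2h}\quad(\Delta\le|z|\le\pi). \tag{A.19}
$$

The second constant is absolute. By the upper bound and Lemma 2.1, $\xi^H$ is an admissible $\eta_i$ when $H>0$.

For $g$, take $K'$ independent copies of $\xi^{(1-\alpha)/2}$ if $\alpha<1$, and of Gaussian white noise if $\alpha=1$. Then $\mathbb E\,RV_\Delta(g)$ is a multiple of the identity of exact order $\Delta^{-\alpha}$. The entries of $RV_\Delta(g)$ have variance at most $2m\|T(\phi)\|^2\le C\Delta^{1-2\alpha}$. Chebyshev's inequality verifies the conditions on $g$ in Assumption 2.

**The submodel.** Let $\mu=0$, let $F$ and $E$ be independent standard Brownian motions, and let the $\eta_i$ be independent copies of $\xi^h$. Let the first column of $\Lambda$ be

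$$
\beta=\mathbf 1+\delta\vartheta,\qquad \vartheta\in\{0,1\}^p,\qquad 0<\delta\le1 .
$$

For $k=2,\dots,d$, put $\Lambda_{ik}=1\{i\equiv k \bmod d\}$. Each residue class contains at least $p/(2d)$ assets, so Assumption 1 holds for large $C_0$.

Reveal $g$ and $F_2,\dots,F_K$ to the statistician, who is then left with the returns of $\beta F_1+E+\eta$. Let $t_1,\dots,t_n$ be the eigenvalues of $T(\phi)$ at $\Delta=1/n$. Rotating the returns by the corresponding eigenvectors and multiplying by $\sqrt n$ gives independent vectors

$$
y_j\sim N(0,\;\beta\beta'+v_jI_p),\qquad v_j=1+nt_j,\qquad j=1,\dots,n .
$$

Suppose that only $\vartheta_i$ changes. The law of the other coordinates is unaffected. Let $B=\sum_{i'\ne i}\beta_{i'}^2$, which lies in $[1,4p]$. Given the other coordinates, $y_{ji}$ is normal with mean $\beta_i\hat z_j$ and variance $v_j+\beta_i^2v_j/(v_j+B)$. Here $\hat z_j$ is the conditional mean of the factor, and $\mathbb E\hat z_j^2=B/(v_j+B)$. The Kullback–Leibler divergence is therefore at most

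$$
C\delta^2\sum_j\Big\{\frac{B}{v_j(v_j+B)}+\frac1{(v_j+B)^2}\Big\}\le C\delta^2\mathcal I,
\qquad
\mathcal I=\sum_j\chi(v_j),\quad \chi(v)=\frac{p}{v(v+p)} . \tag{A.20}
$$

**Bounding $\mathcal I$.** The function $\chi$ is convex and decreasing. Each $t_j$ is the average of $\phi$ against the squared modulus of the Fourier transform of its eigenvector, and these squared moduli sum to $n$. Jensen's inequality and (A.19) give

$$
\mathcal I\le\frac n\pi\int_0^\pi\chi\big(1+n\phi(z)\big)\,dz
\le C+C\int_1^{\pi n}\min\Big\{\frac{x^{2h-1}}{h},\;\frac{p\,x^{4h-2}}{h^2}\Big\}\,dx .
$$

Using only the first term in the minimum, and then splitting the integral at $x=p^{1/(1-2h)}$, we obtain

$$
\mathcal I\le Ch^{-2}n^{2h},\qquad\text{and for }h<\tfrac14,\qquad
\mathcal I\le\frac{C\,h^{-2}}{1-4h}\,p^{2h/(1-2h)} . \tag{A.21}
$$

For $H>0$, take $h=H$. For $H=0$, take $h=1/(8\log\min(n,p))$, which gives $\mathcal I\le C\log^2\min(n,p)$.

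**Proof of Theorem 3.2.** Choose $\delta$ to be a small multiple of $\min(1,\mathcal I^{-1/2})$, so that the bound in (A.20) is at most $1/2$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) applies when neighboring vertices of $\{0,1\}^p$ have divergence at most $1/2$. It states that every estimator of $\vartheta$ then has expected Hamming error at least $p/4$ at some vertex. At that vertex, the Hamming error is at least $p/8$ with probability at least $1/7$.

Given $\check\Sigma$, estimate $\vartheta$ by the vertex whose covolatility matrix is nearest to $\check\Sigma$. Any two vertices satisfy

$$
\|\beta\beta'-\tilde\beta\tilde\beta'\|_F^2\ge\tfrac12|\beta+\tilde\beta|^2|\beta-\tilde\beta|^2\ge2p\,|\beta-\tilde\beta|^2 .
$$

Hence $p^{-1}\|\check\Sigma-\Sigma\|_F\ge\delta/4$ with probability at least $1/7$. By (A.21), $\delta$ is at least a constant multiple of $\rho_H$ if $H<1/4$, and of $n^{-H}$ if $H\ge1/4$.

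It remains to obtain the term $p^{-1/2}$ when $H\ge1/4$. A Brownian motion is an admissible $\eta_i$, because $L\succeq\Delta^2I$. Compare the model in which $E$ and $\eta$ are independent standard Brownian motions with the model in which $E$ has spot covariance $2I$ and $\eta=0$. The data have the same law in both models, and the two matrices $\Sigma$ differ by $I_p$. In one of the models, the loss is at least $p^{-1/2}/2$ with probability at least $1/2$. ∎

**Proof of Proposition 3.1.** (i) Use the submodel above, with $h=H$ if $H>0$ and $h=1/8$ if $H=0$. Apply (A.20) and (A.21) to the two assets $i$ and $j$ alone, that is, with $p=2$. For a small constant $\delta$, changing $\vartheta_i$ changes the law of their returns by a divergence of at most $1/2$, uniformly in $n$. It also changes $\Sigma_{ij}$ by at least $\delta$.

Draw $\vartheta$ uniformly. By Pinsker's inequality, each off-diagonal entry of a pairwise estimator has an error of at least $\delta/2$ with probability at least $1/4$. So, with probability at least $1/7$, at least one eighth of these entries have such an error. On that event the loss is bounded away from zero.

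(ii) Let the components of $g$ be independent, each the sum of Gaussian white noise and an independent copy of $\xi^{1/8}$. Chebyshev's inequality verifies Assumption 2(c) as before. Let $F$ be a Brownian motion with independent components, and compare spot variances $1$ and $2$ for $F_1$.

Since $c=b$, the data depend on $F_1$ only through $F_1+g_1$. Let $t_j$ be the eigenvalues of the covariance matrix of the increments of $g_1$. By Jensen's inequality and (A.19), the divergence between the two models is at most

$$
C\sum_j(1+nt_j)^{-2}\le C\int_0^\infty(1+x)^{-3/2}\,dx<\infty,
$$

uniformly in $n$ and $p$. The sum of the two error probabilities of any test is at least one half of $\exp(-\text{divergence})$ (Tsybakov (2009), Lemma 2.6), and so is bounded away from zero. The two matrices $\Sigma$ differ by at least $p/C_0$ in Frobenius norm. ∎

[^1]: Observing the initial price as well would not change the lower bounds. The value $X_0^*$ is unrestricted, and a Gaussian law for it with variance tending to infinity makes $X_0$ uninformative.

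[^2]: The rate $n^{-H}$ also appears in Chong, Delerue, and Mies (2022), for a different quantity: the covolatility between the innovations of the price and of the noise.
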